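\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\Emb}{\operatorname{Emb}}
\newcommand{\midp}{\operatorname{mid}}

\title{The Leading Constant for Privately Learning Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Lyu, Nelson, Sarl\'os and Stemmer showed that thresholds over an ordered domain $X$ can be learned with $(\eps,\delta)$-differential privacy from $\widetilde O(\log^*|X|\cdot\log^2(1/\delta)/\eps)$ examples at constant accuracy. Yu, Deng and Liu recently determined the sample complexity up to constant factors. We determine it up to a factor of $1+o(1)$. Let
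\[
\Lambda=\sum_{j=1}^{\log^*|X|}\min\bigl\{\ln(\eps/\delta),\ \ln^{(j)}|X|\bigr\},
\]
where $\ln^{(j)}$ is the $j$-fold logarithm. Then the interior point problem has sample complexity $(1+o(1))\Lambda/\eps$, and properly learning thresholds to error $\xi\le1/3$ has sample complexity $(1+o(1))\Lambda/(2\xi\eps)$. This holds for all $\eps\le1$ as $|X|\to\infty$, whenever $\delta/\eps\le(\log^*|X|)^{-\omega(1)}$, including $\delta=0$. Polynomial-time algorithms come within any fixed factor $1+\eta$ of these bounds. If $\Lambda/\ln(\eps/\delta)\to\infty$, improper learners have the same leading constant.
\end{abstract}

\section{Introduction}

A private learner \cite{KLNRS} receives independent examples labeled by an unknown member of a known class. With probability $1-\beta$ it must return a hypothesis of error at most $\xi$. On every input, it must also satisfy the following condition.

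\begin{definition}[\cite{DMNS}]
Two datasets of size $n$ are \emph{neighbors} if one is obtained from the other by replacing one record. An algorithm $\calA$ is \emph{$(\eps,\delta)$-differentially private (DP)} if $\Pr[\calA(D)\in F]\le e^\eps\Pr[\calA(D')\in F]+\delta$ for all neighbors $D,D'$ and all events $F$.
\end{definition}

We study the class of \emph{thresholds} $x\mapsto\mathbf 1[x\le y]$ over $X=\{0,\dots,N-1\}$. A learner is \emph{proper} if it always outputs a threshold. Proper learning is closely tied to the \emph{interior point (IP) problem} \cite{BNSV}: on every $D\in X^n$, output a point of $[\min D,\max D]$ with probability $1-\beta$. The \emph{sample complexity} of either task is the least $n$ for which an $(\eps,\delta)$-DP solution exists.

\subsection{What is known about privately learning thresholds}

Under pure privacy ($\delta=0$), the dependence on $N$ is $\Theta(\log N)$ \cite{KLNRS,BKN,FX}. For $\delta>0$, Beimel et al.~\cite{BNS} and Bun et al.~\cite{BNSV} gave upper bounds exponential in $\log^*N$. A lower bound of $\Omega(\log^*N)$ was proved for proper learners in \cite{BNSV} and for all learners by Alon et al.~\cite{ALMM}; see \cite{DSa} for a wider range of $\delta$. The \texttt{TreeLog} algorithm of Kaplan et al.~\cite{KLMNS} uses $\widetilde O((\log^*N)^{1.5})$ examples. Cohen et al.~\cite[Theorem 3.9]{CLNSS} improved this to
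\begin{equation}\label{eq:old}
O\Bigl(\frac{\log^*N}{\xi\eps}\cdot\log^2\frac{\log^*N}{\beta\delta}\Bigr).
\end{equation}

The closest work to ours is that of Yu, Deng and Liu \cite[Theorem 7.1]{YDL}. They consider possibly improper learners with $\eps=1$, $\xi=\beta=1/10$ and $\delta=n^{-p}$, and determine the sample complexity up to constant factors, uniformly over $p\ge p_0>1$. For fixed $p$ it is $\Theta_p(\log^*N\cdot\log\log^*N)$. A lower bound of this order also follows from the general characterization of Dharangutte and Sanyal \cite{DSb}. These results settle the order of growth and leave the leading term undetermined.

\subsection{Our contributions}

Let $N\ge3$, $a_0=N$ and $a_{j+1}=\ln a_j$, and let $\log^*N$ be the least $j$ with $a_j\le1$. Put
\[
L=\ln(\eps/\delta)\quad(L=\infty\text{ if }\delta=0),\qquad \Lambda=\sum_{j=1}^{\log^*N}\min\{L,a_j\}.
\]

\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main}
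Fix $\beta\in(0,1)$, let $\eps\le1$ and $\xi\le1/3$, and suppose that $N\to\infty$ and $L/\ln\log^*N\to\infty$. The sample complexities of the IP problem and of properly learning thresholds are, respectively,
\[
(1+o(1))\,\frac{\Lambda}{\eps}\qquad\text{and}\qquad(1+o(1))\,\frac{\Lambda}{2\xi\eps}.
\]
Both are attained within any fixed factor $1+\eta$ in polynomial time. If $\Lambda/L\to\infty$, the second formula also holds for improper learning.
\end{theorem}

For example, if $\log^*L=o(\log^*N)$, then the cost of learning thresholds, properly or not, is
\[
(1+o(1))\,\frac{\log^*N\cdot\ln(\eps/\delta)}{2\xi\eps}.
\]
At the other extreme, the pure-private IP problem costs $(1+o(1))\ln N/\eps$. In between, the formula describes a staircase: every exponentiation of the domain size adds one step of height $L/\eps$.

Our method also gives a bound that needs no asymptotic assumption and improves \eqref{eq:old} in its dependence on both $\delta$ and $\beta$ (Theorem~\ref{thm:uniform}). For $\delta=n^{-p}$ with $p$ fixed, which lies outside the range of Theorem~\ref{thm:main}, that bound only recovers the order found in \cite{YDL}. We do not determine the constant there, nor for improper learners when $\Lambda=O(L)$.

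\subsubsection{Selecting an output at full slope}

Privacy allows the probability of an output to fall from $1$ to $\delta/\eps$ over $L/\eps$ replacements. The usual analysis of the exponential mechanism \cite{MT} needs twice as many, because half of the budget pays for the normalizing sum. We use weights that decay slowly at first and then at almost the full rate $\eps$. The slow part dominates the normalizing sum, which is therefore nearly free. The mechanism builds on distance-based scores \cite{AD} and on truncated exponential mechanisms \cite{BNS,DSb}.

\subsubsection{One slice per level}

As in \cite{KLMNS,CLNSS}, we shrink the domain from $N$ to about $\log N$ by mapping each point to the depth at which it leaves a heavy path in a binary tree. The algorithm of \cite{CLNSS} spends three slices of the data on each level and runs private mechanisms on them. We can afford only one slice of size about $L/\eps$. We therefore run the recursion \emph{without privacy} and make a single private selection among its possible outcomes. When there are few levels, it is enough to count these outcomes.

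When there are $k$ levels and $k$ is large, the count is exponential in $k$, which is too much. We instead bound $\sum_y\max_D\Pr[\text{output on }D\text{ is }y]$, where $D$ ranges over a ball. Neighborhood sums of this kind are central to \cite{YDL}, whose growth bound for thresholds also uses the tree embedding and applies at radius $cn/k$ for a constant $c$. Our main technical step is a polynomial bound at radius $(1-O(\eta))n/k$. We show that the center of the ball can imitate the execution on $D$, and that each time it needs a hint, the two executions move closer together. One part of the argument adapts the idea of \cite{CLNSS} of synchronizing two executions through a noisy slice size.

\subsubsection{The lower bounds}

We use the recursive random-prefix instance of \cite{BNSV}, and give its $j$th point mass proportional to roughly the $j$th term of $\Lambda$. Group privacy is applied to each point separately, which loses nothing in the leading term. For improper learners we adapt the random-branch reduction of Fioravanti et al.~\cite{FHMST}.

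\subsection{Paper structure}

Section~\ref{sec:select} presents the selection mechanism. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Appendix~\ref{app:wrap} proves a lemma that is needed only for the running time.

\section{Two-Slope Selection}\label{sec:select}

\paragraph{Notation.} Datasets are multisets, and $A\setminus B$ and $A\triangle B$ count multiplicities. We write $x_+=\max\{x,0\}$. Given $\eps\in(0,1]$, $\eta\in(0,1/6]$ and an integer $r\ge1$, put
\[
\beps=(1-3\eta)\eps,\qquad g(x)=\exp\bigl(-\eta\eps\min\{x,r\}-\beps\,(x-r)_+\bigr).
\]

Let $\calC$ be a finite set of \emph{certificates}. Each $c\in\calC$ has a distribution $p_c$ on outputs, which does not depend on the data. It also has an integer \emph{cost} $\Delta(D,c)\ge0$, which differs by at most one between neighbors. Each dataset $D$ has a set $\calC(D)\subseteq\calC$ of \emph{live} certificates. For $\mathcal S\subseteq\calC$ let
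\[
W_D(\mathcal S)=\sum_y\max_{c\in\mathcal S}\,g(\Delta(D,c))\,p_c(y),
\]
where an empty maximum is zero. The \emph{two-slope mechanism} outputs $y$ with probability proportional to $\psi_D(y)=\max_{c\in\calC(D)}g(\Delta(D,c))\,p_c(y)$.

\begin{lemma}[Two-slope selection]\label{lem:select}
Let $0\le\delta_0\le\eta\eps$. Suppose that for all neighbors $D,D'$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item some $c\in\calC(D)$ has $\Delta(D,c)=0$;
\item $W_D(\{c\in\calC(D):\Delta(D,c)\ge r\})\le\eta$;
\item $W_D(\calC(D)\setminus\calC(D'))\le\delta_0$.
\end{enumerate}
Then the mechanism is $(\eps,\delta_0)$-DP. Its output always lies in the support of $p_c$ for some live $c$. With probability at least $1-\eta$, such a $c$ can be chosen with cost less than $r$.
\end{lemma}

\begin{proof}
Let $Z_D=\sum_y\psi_D(y)$. By (a), $Z_D\ge1$, so (b) gives the last assertion. Fix $y$, and let $c$ attain $\psi_D(y)$. The outputs $y$ for which $c\notin\calC(D')$ have total $\psi_D$-weight at most $\delta_0$. Every other $y$ satisfies $\psi_D(y)\le e^{\beps}\psi_{D'}(y)$, and in particular $\psi_D(y)\le\psi_{D'}(y)+\eps\psi_D(y)$. If in addition $\Delta(D,c)<r$, then $\psi_D(y)\le e^{\eta\eps}\psi_{D'}(y)$. We sum over $y$, using (b) for the outputs with $\Delta(D,c)\ge r$, and obtain
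\[
Z_D\le e^{\eta\eps}Z_{D'}+\eta\eps+\delta_0\le(e^{\eta\eps}+2\eta\eps)Z_{D'}\le e^{3\eta\eps}Z_{D'}.
\]
The same holds with $D$ and $D'$ exchanged. Hence every set $F$ of outputs satisfies
\[
\frac{\psi_D(F)}{Z_D}\le\frac{e^{\beps}\psi_{D'}(F)+\delta_0}{Z_D}\le e^{\eps}\,\frac{\psi_{D'}(F)}{Z_{D'}}+\delta_0.\qedhere
\]
\end{proof}

\section{Private Learning of Thresholds}\label{sec:upper}

\subsection{Preliminaries}

Call a map $\Phi$ on multisets \emph{stable} if inserting an element into $A$ either leaves $\Phi(A)$ unchanged or inserts one element into it. Pointwise maps are stable. So is deleting the $m$ largest, or the $m$ smallest, elements (all elements, if there are fewer than $m$). Compositions of stable maps are stable. Comparing both sides with $\Phi(A\cap B)$ shows that a stable map satisfies
\begin{equation}\label{eq:stable}
|\Phi(A)\setminus\Phi(B)|\le|A\setminus B|.
\end{equation}

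\paragraph{Trees.} Let $N_0=N$, $h_j=\lceil\log_2N_j\rceil$, $N_{j+1}=h_j+1$ and $X_j=\{0,\dots,N_j-1\}$. Since $\log_2(8a_j)+2\le1.5a_{j+1}+5$ for $a_j\ge1$, induction gives
\begin{equation}\label{eq:sizes}
N_j\le8a_j\ \text{ whenever }a_j\ge1,\qquad\text{and}\qquad N_{\log^*N}\le6.
\end{equation}
We view the elements of $X_j$ as $h_j$-bit strings, that is, as leaves of a complete binary tree, called tree $j$. A vertex $v$ is identified with its interval of leaves, and counts as its own ancestor. Its depth is $d(v)\in X_{j+1}$. We write $\lcp$ for the length of the longest common prefix. For an internal vertex $v$, let $\midp(v)$ be the first leaf of its right child. The \emph{marked leaves} of $v$ are $\min v$, $\midp(v)$ and $\max v$.

The \emph{weight} $w_D(v)$ is the number of points of $D$ in $v$, and $\mu_D(v)$ is the smaller of the weights of its two children. For a leaf $y$, let $\Gamma_D(y)$ be the larger of $w_D(y)$ and $\mu_D(v)$, where $v$ is the unique vertex with $\midp(v)=y$; set $\Gamma_D(0)=w_D(0)$. We use three immediate facts.
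\begin{itemize}[itemsep=0pt]
\item At most $2|D|$ leaves have $\Gamma_D(y)>0$, and all of them are interior points of $D$.
\item $\Gamma_G(y)\ge\Gamma_D(y)-|D\setminus G|$ for all $D$ and $G$.
\item If $\max_y\Gamma_D(y)<t$, then the vertices of weight at least $t$ are internal and lie on one path.
\end{itemize}

\paragraph{The embedding.} For a leaf $z$ and an integer $T\ge1$, let $\Emb_{z,T}(D)$ be the multiset $\{\lcp(x,z):x\in D\}$ with its $T$ largest elements deleted. This is a stable map. A \emph{$T$-pivot} of $D$ is an internal vertex of weight at least $T$ whose children both have weight less than $T$. A deepest vertex of weight at least $T$ is either a leaf or a $T$-pivot. The next lemma is a form of the correctness argument for \texttt{TreeLog} \cite{KLMNS,CLNSS}.

\begin{lemma}\label{lem:embed}
Let $u$ be a $T$-pivot of $D$, let $z\in u$, and let $E=\Emb_{z,T}(D)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
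\item $E$ consists of the values $\lcp(x,u)<d(u)$ for the points $x\in D$ outside $u$, together with $w_D(u)-T<\mu_D(u)$ copies of $d(u)$. In particular, $E$ does not depend on the choice of $z\in u$.
\item If $i$ is an interior point of $E$, then $u$ has an ancestor $v$ of depth $i$, and some marked leaf of $v$ is an interior point of $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fewer than $T$ points have $\lcp(x,z)>d(u)$, and exactly $w_D(u)\ge T$ have $\lcp(x,z)\ge d(u)$. This proves (i), and shows that $i\le d(u)$ in (ii). The vertex $v$ contains a point of $D$. If it also misses one, then $\min v$ or $\max v$ is interior. Otherwise all elements of $E$ are at least $i$, so $i\in E$. Then both children of $v$ contain points of $D$, and $\midp(v)$ is interior.
\end{proof}

\subsection{An algorithm for few levels}

\begin{theorem}\label{thm:few}
Let $\eta\le1/6$, $\eps\in[\eta,1]$ and $L\ge\ln(1/\eta)$. Let $\kappa\ge0$ and $r\ge1$ be integers, with $\kappa=0$ if $L=\infty$. Put
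\[
t_j=r+1+\lceil L/\beps\rceil\ \ (j<\kappa),\qquad t_\kappa=r+\lceil\ln N_\kappa/\beps\rceil,\qquad t_{\kappa+1}=1,\qquad n=2r+\sum_{j=0}^{\kappa+1}t_j.
\]
If $e^{\eta\eps r}\ge(3n)^{2\kappa+4}/\eta$, then an $(\eps,\delta)$-DP algorithm solves the IP problem on $X^n$ with failure probability at most $\eta$, in time $(n\log N)^{O(\kappa+1)}$.
\end{theorem}

Here and below, running times assume exact real arithmetic and sampling.

\begin{proof}
We apply Lemma~\ref{lem:select}. A certificate is a tuple $c=(u_0,\dots,u_i;y_0,\dots,y_i)$ with $i\le\kappa+1$, where $u_j$ is a vertex of tree $j$ and $y_j\in X_j$. We require that $u_i$ be the leaf $y_i$. For $j<i$, we require that $u_j$ be internal and that $y_j$ be a marked leaf of an ancestor of $u_j$ of depth $y_{j+1}$. The distribution $p_c$ is the point mass at $y_0$.

Given $D$ and $c$, let $D_0=D$ and $\omega_j=w_{D_j}(u_j)$. For $j<i$, let $D_{j+1}$ consist of $\lcp(x,u_j)$ for each $x\in D_j$ outside $u_j$, together with $\min\{\mu_{D_j}(u_j),(\omega_j-t_j)_+\}$ copies of $d(u_j)$. Write $f_D(y)=\min\{|\{x\in D:x\le y\}|,|\{x\in D:x\ge y\}|\}$, and define
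\[
\Delta(D,c)=\max\Bigl\{\sum_{j\le i}(t_j-\omega_j)_+,\ \ r-f_D(y_0)\Bigr\}.
\]
The certificate is live if $\omega_j\ge1$ for all $j\le\min\{i,\kappa-1\}$. If its cost is less than $r$, then $y_0$ is an interior point.

\emph{Sensitivity.} Each map $D_j\mapsto D_{j+1}$ is stable. If an insertion into $D_j$ lowers $(t_j-\omega_j)_+$, then it leaves $D_{j+1}$ unchanged. So an insertion into $D$ lowers at most one term of the sum, by one, and raises none. It follows that $\Delta$ decreases by $0$ or $1$, while each $\omega_j$ increases by $0$ or $1$. A replacement therefore changes each of these quantities by at most one.

\emph{Condition (a).} Let $D^-$ be $D$ without its $r$ smallest and $r$ largest points. Starting from $D^-$, choose each $u_j$ to be a deepest vertex of weight at least $t_j$, and stop when it is a leaf. If it is not a leaf, then it is a $t_j$-pivot. The next multiset is then the embedding of Lemma~\ref{lem:embed}, and has exactly $t_j$ fewer points. The process is thus well defined, and it stops by level $\kappa+1$ because $t_{\kappa+1}=1$. Going back up, Lemma~\ref{lem:embed}(ii) lets us choose each $y_j$ to be an interior point at its level. Then $f_D(y_0)\ge r$. The sum in $\Delta$ vanishes for $D^-$, and hence for $D$.

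\emph{Counting outputs.} Call $c$ \emph{anchored} if $\omega_j\ge1$ for all $j\le\min\{i,\kappa\}$. Suppose $j<i$ and $\omega_j\ge1$, and take any $z\in D_j$ inside $u_j$. Then $D_{j+1}$ consists of the $|D_{j+1}|$ smallest values of $\lcp(x,z)$, $x\in D_j$. Also, $y_j$ is determined by $z$, by $y_{j+1}$, and by a choice among three marked leaves. So level $j$ contributes at most $3n(n+1)\le6n^2$ choices. In an anchored certificate, $y_i$ lies in $D_i$ or in $X_{\kappa+1}$, and both have size at most $2n$. Anchored certificates therefore have at most $K=4n(6n^2)^{\kappa+1}$ distinct outputs.

A live certificate that is not anchored has $i\ge\kappa$ and $\omega_\kappa=0$, so its cost is at least $t_\kappa$. By specifying $y_\kappa$ directly, we see that such certificates have at most $KN_\kappa$ distinct outputs.

\emph{Conditions (b) and (c).} The sum in (b) is at most $Kg(r)+KN_\kappa g(t_\kappa)\le2Kg(r)\le\eta$, since $2K\le(3n)^{2\kappa+4}$. If $c$ is live for $D$ but not for a neighbor, then $\omega_j=1$ for some $j<\kappa$. Its cost is then at least $t_j-1$, and at least $t_j-1+t_\kappa$ if it is not anchored. So the sum in (c) is at most $2Kg(r)e^{-L}\le\eta e^{-L}\le\min\{\delta,\eta\eps\}$.

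\emph{Running time.} At each level, $O(n\log N)$ vertices have positive weight, so the anchored certificates can be listed in the stated time. If $\kappa\ge1$, trees $\kappa$ and $\kappa+1$ have $O(\log N)$ vertices, and all live certificates can be listed. If $\kappa=0$, every $y\in X$ has the certificate $(y;y)$, of cost at most $t_0$, and unanchored certificates cost at least $t_0$. Then $\psi_D(y)$ is the maximum of $g(t_0)$ and the contribution of the listed certificates, which suffices for sampling.
\end{proof}

\subsection{An algorithm for many levels}

In Theorem~\ref{thm:few}, the overhead $r$ of each level grows linearly with the number of levels. We now reduce this dependence to a logarithmic one.

\subsubsection{The non-private recursion}

Fix positive integers $k,t,s$, and put
\[
T=t+2s,\qquad B=t+6s+1,\qquad n=(k+3)B,\qquad\gamma=\ln(2n)/s.
\]
Let $\bar\nu$ be the distribution on $\mathbb Z$ with $\bar\nu(i)\propto e^{-\gamma|i|}$, and let $\nu$ be $\bar\nu$ conditioned on $|i|\le s$. The excluded mass is at most $e^{-\gamma s}$, so
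\begin{equation}\label{eq:nu}
\nu(i)\le\bigl(1-\tfrac1{2n}\bigr)^{-1}e^{\gamma|i-i'|}\,\bar\nu(i')\qquad\text{for all }i,i'\in\mathbb Z.
\end{equation}
A multiset $D$ over $X_j$ is \emph{admissible} if $|D|\ge(k-j+1)B$. For a leaf $z$ of tree $j$, we write $z[i]$ for its $i$th bit, and set $z[h_j+1]=0$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm} $\texttt{Descend}_j(D)$, for $0\le j\le k$ and admissible $D$ over $X_j$.
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item If $j=k$, return $\max D$.
\item If some $y$ has $\Gamma_D(y)\ge t$, return the least such $y$.
\item Let $u$ be the deepest vertex of weight at least $T$. Choose any $z\in u$, and let $E=\Emb_{z,T}(D)$.
\item Let $S$ be the $2s+1$ smallest elements of $E$, and let $\rho$ be the number of elements $i$ of $S$ with $z[i+1]=1$. Draw $\theta,\zeta\sim\nu$ independently.
\item Let $E_\zeta$ be $E$ without its $3s+1+\zeta$ smallest elements, and let $i^*\gets\texttt{Descend}_{j+1}(E_\zeta)$.
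\item Let $v$ be the ancestor of $z$ of depth $i^*$. Return $\min v$ if $\rho+\theta>s$, and $1+\max v$ otherwise.
\end{enumerate}}}
\medskip

\begin{lemma}\label{lem:correct}
$\texttt{Descend}_j(D)$ always returns an interior point of $D$. If all multiplicities in $D$ are less than $t$, this point is larger than $\min D$. The output distribution $P_{j,D}$ does not depend on the choice of $z\in u$.
\end{lemma}

\begin{proof}
We use downward induction on $j$. The claims are clear in Steps 1 and 2; in Step 1, note that $|D|>t$. In Step 3, $u$ is a $T$-pivot. Each multiplicity in $E$ is less than $t$: it is either the weight of a sibling of an ancestor of $u$, or it is less than $\mu_D(u)$. Also, $|E_\zeta|\ge|D|-B$, so $E_\zeta$ is admissible. Since $\zeta\ge-s$, all of $S$ is deleted in Step 5, and induction gives
\[
\max S\le\min E_\zeta<i^*\le d(u).
\]
Thus neither $\rho$ nor $v$ depends on $z\in u$. The vertex $v$ contains points of $D$, and each element $i$ of $S$ comes from a point outside $v$. That point lies to the left of $v$ exactly when $z[i+1]=1$. If $\rho+\theta>s$, then $\rho\ge1$, and some point lies to the left of $v$. Otherwise $\rho\le2s$, and some point lies to its right. In both cases the output is in $(\min D,\max D]$.
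\end{proof}

\subsubsection{The domination lemma}

\begin{lemma}[Domination]\label{lem:dom}
Suppose $N_k\le2n^2$, and let $A_j=2n^2(1-3/n)^{-(k-j)}$. For every $j\le k$ and every multiset $G$ over $X_j$ with $|G|\le n$, there is a measure $Q_{j,G}$ on $X_j$, of total mass at most one, such that
\[
P_{j,D}(y)\le A_j\,e^{3\gamma|D\triangle G|}\,Q_{j,G}(y)
\]
for all $y$ and all admissible $D$ with $|D\setminus G|<t$.
\end{lemma}

\begin{proof}
For $j=k$, take the uniform distribution. Let $j<k$, and suppose that the lemma holds at level $j+1$.

For a leaf $z$ and a multiset $F$ over $X_{j+1}$ with $|F|\le n$, define a measure $R_{z,F}$ by running Steps 4--6 with three changes. We use $F$ in place of $E$, we draw $\theta$ and $\zeta$ from $\bar\nu$, and we draw $i^*$ from $Q_{j+1,F_\zeta}$. The numbers of elements selected or deleted are clipped to $[0,|F|]$, and outputs outside $X_j$ are dropped.

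\medskip\noindent\textbf{Part 1: imitating Steps 4--6.}
Suppose that $D$ reaches Step 3, with pivot $u$ and embedding $E$. We claim that if $z\in u$ and $|E\setminus F|<t$, then
\begin{equation}\label{eq:imitate}
P_{j,D}\le(1-1/n)^{-1}A_{j+1}\,e^{3\gamma|E\triangle F|}\,R_{z,F}.
\end{equation}
By Lemma~\ref{lem:correct}, we may assume that the execution on $D$ uses this $z$. Number the copies of each value $i$ as $(i,1),(i,2),\dots$, and order these pairs lexicographically. This turns $E$ and $F$ into sets without changing the sizes of their differences. Cut both sets just after the last element of $S$, obtaining $E=S\cup E''$ and $F=F'\cup F''$. Put $m=|S\triangle F'|$ and $q=|F'|-|S|$. Then
\[
|q|\le m,\qquad|E''\triangle F''|=|E\triangle F|-m,\qquad|E''\setminus F''|<t.
\]
The slice that Step 4 selects from $F$ differs from $F'$ in at most $|q|$ elements. Its count $\rho_F$ therefore satisfies $|\rho_F-\rho|\le2m$.

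Match the draw $(\theta,\zeta)$ in the execution on $D$ with the draw $(\theta+\rho-\rho_F,\ \zeta+q)$ in $R_{z,F}$. This map is a translation, so it is injective. Matched draws make the same left-or-right decision in Step 6. By \eqref{eq:nu}, the probability of the first draw is at most $(1-1/n)^{-1}e^{3\gamma m}$ times that of the second. Moreover, $E_\zeta$ and $F_{\zeta+q}$ are obtained from $E''$ and $F''$ by deleting the same number $s+\zeta\ge0$ of smallest elements. By \eqref{eq:stable} and induction,
\[
P_{j+1,E_\zeta}\le A_{j+1}\,e^{3\gamma(|E\triangle F|-m)}\,Q_{j+1,F_{\zeta+q}}.
\]
Multiplying the two bounds and summing over the draws proves \eqref{eq:imitate}.

\medskip\noindent\textbf{Part 2: the measure.}
Let $z^0$ be the leaf reached from the root by always moving to the child of larger $G$-weight, with ties going left. Let $F^0=\Emb_{z^0,T}(G)$. We also form a list $\mathcal H$ of \emph{hints}. These are the pairs $(z,F)$ in which $z\in G$, and $F$ is obtained from $\{\lcp(x,z):x\in G\}$ in one of two ways:
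\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item by deleting the $m'$ largest elements, for some $1\le m'\le n$;
\item by deleting $s$ copies of $\lcp(z,z^0)$, if there are that many, and then the $T$ largest elements.
\end{enumerate}
There are at most $2n^2$ hints. Let $U$ put mass $1/(2n)$ on each $y$ with $\Gamma_G(y)>0$, and define
\[
Q_{j,G}=\frac1n\,U+\Bigl(1-\frac2n\Bigr)R_{z^0,F^0}+\frac1{2n^3}\sum_{(z,F)\in\mathcal H}R_{z,F}.
\]
This measure has mass at most one, and does not depend on $D$.

\medskip\noindent\textbf{Part 3: the bound.}
If $D$ stops in Step 2 with output $y$, then $\Gamma_G(y)>0$. Hence $Q_{j,G}(y)\ge1/(2n^2)$, which suffices. Assume from now on that $D$ reaches Step 3.

If $z^0\in u$, then $E=\Emb_{z^0,T}(D)$. By \eqref{eq:stable}, $|E\setminus F^0|<t$ and $|E\triangle F^0|\le|D\triangle G|$. The bound follows from \eqref{eq:imitate}, since $(1-1/n)(1-2/n)\ge1-3/n$.

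Suppose that $z^0\notin u$. We show that some hint $(z,F)$ satisfies
\begin{equation}\label{eq:gain}
z\in u,\qquad|E\setminus F|\le|D\setminus G|,\qquad|E\triangle F|\le|D\triangle G|-s.
\end{equation}
Together with \eqref{eq:imitate}, this completes the proof, because the gain $e^{-3\gamma s}=1/(8n^3)$ pays for the coefficient $1/(2n^3)$.

Since $w_D(u)\ge T>|D\setminus G|$, some $z\in G$ lies in $u$. Let $v$ be the lowest common ancestor of $z^0$ and $u$. Let $v'$ be its child containing $z^0$, and let $v''\supseteq u$ be its other child. The choice of $z^0$, and the fact that Step 2 did not stop, give
\[
w_G(v')\ge w_G(v'')\ge w_G(u),\qquad w_D(v')<t.
\]

\smallskip\noindent\textbf{Case A:} $w_G(u)\le t+s$. Take the hint of type (A) with $m'=w_G(u)$. Then $F$ consists of the values $\lcp(x,u)$ for the points of $G$ outside $u$. By Lemma~\ref{lem:embed}(i), $|F\setminus E|\le|G\setminus D|$. The points of $D$ inside $u$ contribute $w_D(u)-T$ elements to $E$. They contribute at least $w_D(u)-w_G(u)\ge w_D(u)-T+s$ elements to $D\setminus G$. Applying \eqref{eq:stable} to the points outside $u$, we get $|E\setminus F|\le|D\setminus G|-s$, and \eqref{eq:gain} follows.

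\smallskip\noindent\textbf{Case B:} $w_G(u)>t+s$. Take the hint of type (B). Under $x\mapsto\lcp(x,z)$, the value $d(v)=\lcp(z,z^0)$ occurs $w_G(v')>t+s$ times in the image of $G$, and $w_D(v')<t$ times in the image of $D$. The $s$ deleted copies therefore all belong to the excess of the first image over the second. Deleting them lowers that excess by $s$, and leaves the opposite difference unchanged. Now delete the $T$ largest elements on both sides and apply \eqref{eq:stable} to obtain \eqref{eq:gain}.
\end{proof}

\subsubsection{Utility and privacy analysis}

\begin{theorem}\label{thm:many}
For every $\eta\in(0,1/6]$ there is a constant $C_\eta$ with the following property. Let $\eps\in[\eta,1]$, $k\ge1$, $\ell\ge C_\eta\ln(k+1)$ and $N_k\le8\ell$. Then, for some $n\le(1+O(\eta))(k+3)\ell/\eps$, there is an $(\eps,\eta e^{-\ell})$-DP algorithm on $X^n$ that always returns an interior point. It runs in time $N^{O(n)}n^{O(k)}$.
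\end{theorem}

\begin{proof}
Set $r=\lceil\eta\ell/\eps\rceil$, $t=r+1+\lceil\ell/\beps\rceil$ and $s=\lceil\eta t\rceil$. For large $C_\eta$, the value $n=(k+3)B$ satisfies the stated bound, and $N_k\le2n^2$.

For $D\in X^n$, let $D^-$ be $D$ without its $B$ smallest and $B$ largest points. This multiset is admissible at level $0$. We apply Lemma~\ref{lem:select} with the datasets $D\in X^n$ themselves as certificates, and with $p_D=P_{0,D^-}$. On input $G$, the cost of $D$ is $|D\setminus G|$, and $D$ is live if its cost is less than $t$. The choice $D=G$ gives (a).

For live $D$, \eqref{eq:stable} gives $|D^-\setminus G^-|<t$ and $|D^-\triangle G^-|<2t$. Since $n\ge6k$, we have $A_0\le4n^2$. Lemma~\ref{lem:dom} now yields
\[
\sum_y\max_{D\text{ live}}p_D(y)\le4n^2e^{6\gamma t}\le K:=(2n)^{2+6/\eta}.
\]
As $n=O(k\ell/\eta)$, a large enough $C_\eta$ ensures that $\ln(K/\eta)\le\eta^2\ell$. Then $Kg(r)\le\eta$, which gives (b). A certificate that is live for $G$ but not for a neighbor has cost $t-1$. So (c) holds with $\delta_0=\eta e^{-\ell}\ge Kg(t-1)$, and $\delta_0\le\eta^2\le\eta\eps$.

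By Lemma~\ref{lem:correct}, the output $y$ is an interior point of $D^-$ for some live $D$. Thus $D$ has at least $B>t$ points that are at most $y$, and at least $B$ that are at least $y$. Fewer than $t$ points of $D$ are missing from $G$, so $y$ is an interior point of $G$. Enumerating all certificates and all noise values gives the running time.
\end{proof}

To obtain polynomial time, we handle the first three levels by a conventional \texttt{TreeLog} step. The next lemma is adapted from \cite{KLMNS,CLNSS} and is proved in Appendix~\ref{app:wrap}.

\begin{lemma}\label{lem:wrap}
Let $\calA$ be an $(\eps_1,\delta_1)$-DP algorithm for the IP problem on $X_{j+1}^m$ with failure probability $\beta_1$. Let $\eps'\in(0,1]$, let $\tau\ge1$ be an integer, and let $n=m+6\tau+1$. Then there is an $(\eps_1+4\eps',\,\delta_1+O(ne^{-\eps'\tau}))$-DP algorithm for the IP problem on $X_j^n$, with failure probability at most $\beta_1+2e^{-\eps'\tau}$. It calls $\calA$ at most once and otherwise runs in time $\mathrm{poly}(n,\log N_j)$.
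\end{lemma}

\subsection{Asymptotically optimal learning of thresholds}

The reduction of \cite{BNSV} runs an IP algorithm on the examples closest to the decision boundary. Replacing one example can change that instance in two places. We avoid the resulting factor of two by first releasing the approximate rank of the boundary.

\begin{lemma}\label{lem:learn}
Suppose that an $(\eps_1,\delta)$-DP algorithm solves the IP problem on $X^m$ with failure probability $\beta/3$. For all $\eps_2,\eta\in(0,1]$ and $\xi\in(0,1)$, there is a proper $(\eps_1+\eps_2,\delta)$-DP learner with error $\xi$, failure probability $\beta$, and sample size
\[
n\le\frac{(1+\eta)m}{2\xi}+O\Bigl(\frac{\ln(6/\beta)}{\eta^2\xi\eps_2}\Bigr).
\]
\end{lemma}

\begin{proof}
Map $(x,1)$ to $x$ and $(x,0)$ to $\max\{x-1,0\}$, and sort the results as $x_{(1)}\le\dots\le x_{(n)}$. Set $x_{(i)}=0$ for $i\le0$, and $x_{(i)}=N-1$ for $i>n$. Let $n_+$ be the number of positive examples, and let $\tilde n$ be $n_++\mathrm{Lap}(1/\eps_2)$ rounded to an integer. Run the IP algorithm on the points $x_{(i)}$ with $\tilde n-\lceil m/2\rceil<i\le\tilde n+\lfloor m/2\rfloor$, and return the threshold at its output $y$.

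For fixed $\tilde n$, the IP instance is obtained by padding the data and trimming fixed numbers of points from the two ends. By \eqref{eq:stable}, neighbors give equal or neighboring instances. Privacy follows by composition.

Let $M=\lceil m/2+\ln(3/\beta)/\eps_2+1\rceil$. With probability at least $1-2\beta/3$, we have $x_{(n_+-M)}\le y\le x_{(n_++M)}$. On a realizable sample, the positive examples occupy the first $n_+$ ranks. A misclassified positive example has $x_{(i)}>y$, and a misclassified negative one has $x_{(i)}<y$. Only one of these two kinds can occur, so $y$ misclassifies at most $M$ examples.

On each side of the target's boundary, consider the shortest adjacent interval of mass greater than $\xi$, if there is one. A threshold with error greater than $\xi$ misclassifies the whole of one of these intervals. If $\xi n\ge\max\{(1+\eta)M,\ 8\eta^{-2}\ln(6/\beta)\}$, then by the Chernoff bound each of them contains at most $M$ examples with probability at most $e^{-\eta^2\xi n/8}\le\beta/6$.
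\end{proof}

\paragraph{Small $\eps$.} Running an $(\eps_0,\delta_0)$-DP algorithm on a uniformly random subset of $n_0$ out of $n$ records is $(\ln(1+q(e^{\eps_0}-1)),q\delta_0)$-DP, where $q=n_0/n$ \cite{BBG}. An interior point of a subset is an interior point of the whole dataset. If $\eps<3\eta\le1/2$, take $\eps_0=3\eta$, $\delta_0=\delta\eps_0/\eps$ and $n=\lceil n_0(e^{\eps_0}-1)/\eps\rceil$. The result is $(\eps,\delta)$-DP, the value of $L$ is unchanged, and $n\le(1+3\eta)\eps_0n_0/\eps+1$. When proving upper bounds for the IP problem, we may therefore assume that $\eps\ge3\eta$.

\paragraph{The asymptotic regime.} We say that the parameters are \emph{$C$-large} if
\[
0<\eps\le1,\qquad N\ge C,\qquad L\ge C\ln\log^*N.
\]
From now on, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly over $C$-large parameters, with $\eta$ and $\beta$ fixed. Let $\kappa$ be the number of indices $j\ge1$ with $a_j>L$. The value $a_{\kappa+1}$ either equals $\ln N$ or exceeds $\ln L$, so it tends to infinity. The later terms of $\Lambda$ sum to at most $2\ln a_{\kappa+1}$. Hence
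\begin{equation}\label{eq:Lambda}
\Lambda=(1+o(1))(\kappa L+a_{\kappa+1}),
\end{equation}
where $\kappa L=0$ if $\kappa=0$.

\begin{theorem}\label{thm:upper}
For all $\eta,\beta\in(0,1)$ there is a constant $C$ such that, for all $C$-large parameters and all $\xi\in(0,1)$, there are $(\eps,\delta)$-DP algorithms with failure probability $\beta$ that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item solve the IP problem with at most $(1+\eta)\Lambda/\eps$ points;
\item properly learn thresholds to error $\xi$ with at most $(1+\eta)\Lambda/(2\xi\eps)$ examples.
\end{enumerate}
For fixed $\eta$ and $\beta$, both run in time polynomial in $\log N$ and the sample size.
\end{theorem}

\begin{proof}
It suffices to prove the bounds with $1+O(\eta)$ in place of $1+\eta$, assuming $\eta\le\min\{1/6,\beta/3\}$. We first prove (i), with failure probability $\eta$. We may assume that $\eps\ge3\eta$.

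Suppose $\kappa\le\eta^{-2}$. Apply Theorem~\ref{thm:few} with $r=\lceil\sqrt\Lambda\rceil$. By \eqref{eq:sizes}, $\ln N_\kappa\le a_{\kappa+1}+3$, so $n\le(1+o(1))\Lambda/\beps$. The condition on $r$ holds for large $C$, because $e^{\eta^2\sqrt\Lambda}$ outgrows every fixed power of $\Lambda$.

Suppose $\kappa>\eta^{-2}$, and let $\eps_1=\eps/(1+12\eta)\ge\eta$. Apply Theorem~\ref{thm:many} over the domain $X_3$, with privacy parameter $\eps_1$, $k=\kappa-2$ and $\ell=L+1$. Its hypotheses hold because $N_{\kappa+1}\le8L$ and $\kappa\le\log^*N$. Then apply Lemma~\ref{lem:wrap} three times, with $\eps'=\eta\eps_1$ and $\tau=\lceil2L/\eps'\rceil$. The resulting algorithm over $X$ uses
\[
n\le(1+O(\eta))\frac{(\kappa+1)L}{\eps}+O\Bigl(\frac L{\eta\eps}\Bigr)\le(1+O(\eta))\frac\Lambda\eps
\]
points. Since $n=e^{o(L)}$, its privacy parameters are $\eps$ and $\eta e^{-L-1}+O(ne^{-2L})\le\delta$. It fails with probability $o(1)$. The inner algorithm receives $O_\eta(\kappa L)\le a_3$ points, because $L<a_\kappa$ and $\kappa>36$. Its domain has size at most $8a_3$. So it runs in time $e^{O(a_3\ln a_3)}=O(\log N)$.

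For (ii), use (i) with privacy parameters $((1-\eta)\eps,(1-\eta)\delta)$, which leaves $L$ unchanged, and apply Lemma~\ref{lem:learn} with $\eps_2=\eta\eps$. The additive term there is $o(\Lambda/(\xi\eps))$.
\end{proof}

\begin{theorem}\label{thm:uniform}
For all $N\ge3$, $0<\delta\le\eps\le1$ and $\xi,\beta\in(0,1)$, there is a proper $(\eps,\delta)$-DP learner for thresholds with error $\xi$, failure probability $\beta$ and sample size
\[
O\Bigl(\frac{\log^*N\cdot\log(\eps\log^*N/\delta)+\log(1/\beta)}{\xi\eps}\Bigr).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:many} with $\eta=1/6$, $k=\log^*N$ and $\ell=L+1+C_\eta\ln(k+1)$, subsampling if $\eps<1/2$. By \eqref{eq:sizes}, $N_k\le8\ell$. This IP algorithm never fails, so Lemma~\ref{lem:learn} applies for every $\beta$. Finally, rescale $\eps$ and $\delta$ by a factor of two.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

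\begin{theorem}\label{thm:lower}
For all $\eta,\beta\in(0,1)$ there is a constant $C$ such that, for all $C$-large parameters and all $\xi\in(0,1/3]$, an $(\eps,\delta)$-DP algorithm with failure probability $\beta$ needs at least
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $(1-\eta)\Lambda/\eps$ points to solve the IP problem;
\item $(1-\eta)\Lambda/(2\xi\eps)$ examples to learn thresholds properly to error $\xi$;
\item $(1-\eta)(\Lambda-2L)/(2\xi\eps)$ examples to learn thresholds to error $\xi$ with arbitrary hypotheses.
\end{enumerate}
\end{theorem}

All three parts follow from one weighted version of the instance in \cite{BNSV}.

\subsection{The hard distribution}

\begin{lemma}\label{lem:hard}
Fix $\eta\in(0,1)$. For $C$-large parameters with $C$ sufficiently large, and for $M_0\ge N/3$, there are a probability vector $(\pi_0,\dots,\pi_k)$ and random points $p_0>\dots>p_k$ in $\{0,\dots,M_0-1\}$ with the following property. Let $\alpha\in(0,1]$ and $\alpha n\le(1-\eta)\Lambda/\eps$. Given the points, draw $n$ independent records, each equal to $(j,p_j)$ with probability $\alpha\pi_j$ and blank with probability $1-\alpha$. Then every $(\eps,\delta)$-DP algorithm $\calB$, run on these records, outputs an integer in $[p_k,p_0]$ with probability $o(1)$.
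\end{lemma}

\begin{proof}
\emph{Parameters.} If $\kappa=0$, let $k=0$. Otherwise, let $b=\lceil e^L\rceil$ and $M_{j+1}=\lfloor\ln M_j/\ln(b+1)\rfloor$, and take $k=\kappa$ if $a_\kappa\ge L^3$ and $k=\kappa-1$ if not. Put $\lambda_j=L$ for $j<k$, put $\lambda_k=\min\{L,\ln M_k\}$, and let $\pi_j$ be proportional to $\lambda_j$. We claim that
\begin{equation}\label{eq:lambda}
\lambda_k\to\infty\qquad\text{and}\qquad\sum_j\lambda_j\ge(1-o(1))\Lambda.
\end{equation}
If $\kappa=0$, this follows from $\lambda_0\ge a_1-\ln3$ and \eqref{eq:Lambda}. Let $\kappa\ge1$. Since $a_{\kappa-1}>e^L$, we have $a_j\ge L^3$ for all $j\le k$. Induction gives $M_j\ge a_j/L^2$ for $j\le k$, because for $j<k$,
\[
M_{j+1}\ge\frac{a_{j+1}-2\ln L}{L+1}-1\ge\frac{a_{j+1}}{L^2}.
\]
In particular, $\lambda_k\ge\ln L$. If $k=\kappa$, then $\lambda_k\ge a_{\kappa+1}-2\ln L$. If $k=\kappa-1$, then $\lambda_k\ge L-2\ln L$ and $a_{\kappa+1}<3\ln L$. In both cases $\sum_j\lambda_j\ge\kappa L+a_{\kappa+1}-5\ln L$, which proves \eqref{eq:lambda}.

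\emph{The points.} Let $Y_j=\{0,\dots,M_j-1\}$. For $j<k$, identify the first $(b+1)^{M_{j+1}}$ elements of $Y_j$ with the strings in $\{0,\dots,b\}^{M_{j+1}}$, in lexicographic order. Independently, draw $z_j$ uniformly from $\{1,\dots,b\}^{M_{j+1}}$ for each $j<k$, and draw $z_k$ uniformly from $Y_k$. For $x\in Y_{j+1}$, let $\iota_j(x)\in Y_j$ consist of the first $x$ symbols of $z_j$ followed by zeros. The map $\iota_j$ is strictly increasing, and its values are less than $z_j$. Hence the points $p_j=\iota_0\circ\dots\circ\iota_{j-1}(z_j)$ are strictly decreasing in $j$.

\emph{A successful output guesses a secret.} Let $y_0$ be the output of $\calB$. For $j<k$, let $y_{j+1}=\lcp(y_j,z_j)$ if $y_j$ is a string other than $z_j$, and let $y_{j+1}=0$ otherwise. For $j<k$, let $H_j$ be the event that $y_j$ is a string that agrees with $z_j$ in position $z_{j+1}+1$. Let $H_k$ be the event that $y_k=z_k$.

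Write $q_j=\iota_j\circ\dots\circ\iota_{k-1}(z_k)$, so that $q_0=p_k$ and $q_k=z_k$. Suppose that $j<k$ and $q_j\le y_j\le z_j$. The strings $q_j$ and $z_j$ share their first $q_{j+1}$ symbols, so $y_j$ has these symbols too. Unless $H_j$ occurs, it follows that $q_{j+1}\le y_{j+1}\le z_{j+1}$. Thus $y_0\in[p_k,p_0]$ implies that one of $H_0,\dots,H_k$ occurs.

\emph{Each guess is unlikely.} Fix $j$, and consider the experiment in which all records $(j,p_j)$ are replaced by blanks. If $j<k$, the remaining records depend on $z_j$ only through its first $z_{j+1}$ symbols. If $j=k$, they do not depend on $z_k$. The value $y_j$ is a function of the output and of $z_0,\dots,z_{j-1}$. So in this experiment, $H_j$ has probability at most $1/b$ if $j<k$, and at most $1/M_k$ if $j=k$. Both bounds are at most $e^{-\lambda_j}$.

By \eqref{eq:lambda}, the expected number of replaced records is at most $(1-3\eta/4)\lambda_j/\eps$ for large $C$. By the Chernoff bound, this number exceeds $m_j=(1-\eta/2)\lambda_j/\eps$ with probability $e^{-\Omega(\eta^2\lambda_j)}$. For two datasets that differ in at most $m_j$ records, group privacy shows that an event of probability $x$ on one has probability at most $e^{\eps m_j}(x+\delta/\eps)$ on the other. We apply this conditionally on $z_0,\dots,z_k$ and the records, and then average. Since $\delta/\eps\le e^{-\lambda_j}$,
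\[
\Pr[H_j]\le e^{-\Omega(\eta^2\lambda_j)}+2e^{-\eta\lambda_j/2}.
\]
The sum over $j$ is $o(1)$, because $\lambda_k\to\infty$, $k\le\log^*N$ and $L\ge C\ln\log^*N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $\eta\le1/2$, and it suffices to prove the bounds with $1-2\eta$ in place of $1-\eta$. In each part, we turn the given algorithm into an $(\eps,\delta)$-DP algorithm $\calB$ whose output lies in $[p_k,p_0]$ with probability at least $1-\beta-o(1)$. Lemma~\ref{lem:hard} then gives a lower bound on $\alpha n$. Each reduction transforms the records one at a time and post-processes the output, so it preserves privacy.

\paragraph{(i) Interior points.} Take $M_0=N$ and $\alpha=1$, and drop the tags $j$. Every interior point of the resulting dataset lies in $[p_k,p_0]$. Hence $n>(1-\eta)\Lambda/\eps$.

\paragraph{(ii) Proper learners.} Take $M_0=\lfloor(N-1)/2\rfloor$ and $\alpha=2\xi(1+\eta)\le1$. Choose an index $j^*$ and numbers $\phi_j\in[0,1]$ such that $\phi_j=1$ for $j>j^*$, $\phi_j=0$ for $j<j^*$, and $\sum_j\pi_j\phi_j=1/2$. Map a record $(j,p)$ to the example $(2p+1,1)$ with probability $\phi_j$, and to $(2p+2,0)$ otherwise. Map blanks to $(0,1)$.

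The resulting distribution is realized by the threshold $2p_{j^*}+1$. Among the examples that do not come from blanks, each label has mass $\alpha/2>\xi$. A threshold $y$ with error at most $\xi$ must classify some such example of each label correctly. Therefore $2p_k+1\le y\le2p_0+1$, and $\calB$ outputs $\lfloor(y-1)/2\rfloor$. Hence $\alpha n>(1-\eta)\Lambda/\eps$.

\paragraph{(iii) Arbitrary learners.} Let $M=\lceil\ln\ln N\rceil$. We use Lemma~\ref{lem:hard} with $M$ in place of both $N$ and $M_0$, and with $\alpha=2\xi(1+\eta)$. The value of $\Lambda$ for a domain of size $M$ is at least $\Lambda-2L$.

As in \cite{FHMST}, the algorithm $\calB$ places the examples along a random branch. It draws a uniform string $\sigma\in\{0,1\}^{M^2}$. Since $2^{M^2}\le N$ for large $N$, strings of this length can be read as elements of $X$. For $1\le i\le M^2$, let $x_i=\sigma_1\cdots\sigma_{i-1}10\cdots0$. The threshold at $\sigma$ gives $x_i$ the label $\sigma_i$. For $0\le p<M$, \emph{block} $p$ consists of the indices $pM<i\le(p+1)M$. Map a record $(j,p)$ to $(x_i,\sigma_i)$ for a uniform index $i$ in block $p$, and map blanks to $(0,1)$. Let $f$ be the learner's hypothesis. Call a block \emph{learned} if $f(x_i)\ne\sigma_i$ for at most a $\frac1{2(1+\eta)}$ fraction of its indices. The output of $\calB$ is the largest learned block, or $0$ if there is none.

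If none of the blocks $p_0,\dots,p_k$ is learned, then $f$ has error greater than $\frac\alpha{2(1+\eta)}=\xi$. So the output is at least $p_k$ with probability at least $1-\beta$. Now condition on the points $p_j$, on $f$, and on the first $(p_0+1)M$ bits of $\sigma$. The remaining bits are uniform, and $x_i$ depends only on the bits before position $i$. The events $f(x_i)\ne\sigma_i$ for $i>(p_0+1)M$ are therefore independent fair coin tosses. By Hoeffding's inequality, some block beyond $p_0$ is learned with probability at most $Me^{-\eta^2M/8}=o(1)$. Hence $\alpha n>(1-\eta)(\Lambda-2L)/\eps$. \qed

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
\bibitem{AD} H. Asi, J. Duchi. Near instance-optimality in differential privacy. Preprint, 2020.
\bibitem{BBG} B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
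\bibitem{BKN} A. Beimel, S. Kasiviswanathan, K. Nissim. Bounds on the sample complexity for private learning and private data release. TCC 2010.
\bibitem{BNS} A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs.\ approximate differential privacy. RANDOM 2013.
\bibitem{BNSV} M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
\bibitem{CLNSS} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os, U. Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023. arXiv:2211.06387.
\bibitem{DSa} P. Dharangutte, A. Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980.
\bibitem{DSb} P. Dharangutte, A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
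\bibitem{FX} V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. SIAM J. Comput., 2015.
\bibitem{FHMST} S. Fioravanti, S. Hanneke, S. Moran, H. Schefler, I. Tsubari. Ramsey theorems for trees and a general `private learning implies online learning' theorem. arXiv:2407.07765.
\bibitem{KLMNS} H. Kaplan, K. Ligett, Y. Mansour, M. Naor, U. Stemmer. Privately learning thresholds: closing the exponential gap. COLT 2020.
\bibitem{KLNRS} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.
\bibitem{MT} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{YDL} H. Yu, B. Deng, X. Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893.
\end{thebibliography}

\appendix

\section{One Efficient Level}\label{app:wrap}

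We prove Lemma~\ref{lem:wrap}, using a variant of the choosing mechanism of \cite{BNS}. Let $q$ be a nonnegative integer score of sensitivity one that is positive on at most $3n$ candidates. The procedure $\texttt{Choose}(q)$ gives weight $e^{\eps'q(y)}$ to each $y$ with $q(y)>0$, gives weight $e^{\eps'\tau}$ to a symbol $\bot$, and samples in proportion to these weights.

If some score is at least $2\tau$, then $\texttt{Choose}$ returns $\bot$ with probability at most $e^{-\eps'\tau}$. For two neighbors, a candidate with positive score on only one of them has score one there, so such candidates have total probability $O(ne^{-\eps'\tau})$. Conditioned on avoiding them, the procedure is an exponential mechanism over a common set. It is therefore $(2\eps',O(ne^{-\eps'\tau}))$-DP.

Let $T=2\tau+1$, and let $D^-$ be the input $D$ without its $2\tau$ smallest and $2\tau$ largest points. The algorithm has three steps.
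\begin{enumerate}[itemsep=0pt]
\item Run $\texttt{Choose}(\Gamma_D)$, and return the result unless it is $\bot$.
\item Let $u$ be a deepest vertex of $D^-$-weight at least $T$, let $z=\min u$, and let $i\gets\calA(\Emb_{z,T}(D^-))$.
\item For each marked leaf $y$ of an internal vertex $v$ of depth $i$, let $q(y)=\min\{w_D(v),f_D(y)\}$, with $f_D$ as in the proof of Theorem~\ref{thm:few}. All other scores are zero. Return $\texttt{Choose}(q)$, replacing $\bot$ by $0$.
\end{enumerate}

\paragraph{Privacy analysis.} Fix neighbors $D,D'$. If $\max_y\Gamma_D(y)\ge2\tau$, the execution on $D$ passes Step 1 with probability at most $e^{-\eps'\tau}$. The privacy inequality for the ordered pair $(D,D')$ then follows from the privacy of Step 1.

Otherwise, the vertices selected in Step 2 on $D$ and on $D'$ both have $D$-weight at least $2\tau$. They are therefore internal, and one contains the other. By Lemma~\ref{lem:embed}(i), both embeddings can be computed from a common leaf $z$. By \eqref{eq:stable}, they are equal or neighboring datasets of size $m$. Composing the three steps gives the stated parameters.

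\paragraph{Utility analysis.} Any point returned in Step 1 is interior. If $\max_y\Gamma_D(y)\ge2\tau$, that step returns a point except with probability $e^{-\eps'\tau}$. Otherwise $u$ is a $T$-pivot of $D^-$. If $\calA$ succeeds, Lemma~\ref{lem:embed}(ii) gives a marked leaf $y$ of the depth-$i$ ancestor of $u$ that is an interior point of $D^-$, and so $q(y)\ge2\tau$. Except with probability $e^{-\eps'\tau}$, Step 3 then returns a point of positive score, and every such point is an interior point of $D$. \qed

\end{document}
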